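# Efficient Per-Message Privacy Audits in Sequential Multi-Agent Systems Fail to Compose If and Only If One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential multi-agent large language model (LLM) systems can be audited for privacy one message at a time: a critic receives an agent's output together with that agent's secret and looks for dependence between them. We determine when such audits protect the final output if the critics are computationally bounded and agents may be called repeatedly.

Assuming one-way functions, we construct two memoryless agents with independent high-entropy secrets and no shared key. Each of their messages passes every polynomial-size critic, yet the last message is, with overwhelming probability, the first agent's entire secret. Conversely, any efficient pipeline that passes the audit and has noticeable global leakage yields a one-way function.

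When the secrets can be efficiently resampled given any one of them, and critics are large enough to run the agents, local advantages $\epsilon_i$ give global advantage at most $\sum_i2^{N-i}\epsilon_i$ at depth $N$. Logarithmic depth is then safe. The exponential weights are tight for entrywise agents and critics that read few entries of a message. Under the same resampling and size conditions, auditing each agent's input as well as its output makes composition additive at every depth.

## 1 Introduction

LLM applications are often built from several agents, each with its own confidential context, which hand a working representation from one to the next. The secrets may belong to different organizations, so it is attractive to check each agent separately and infer that the whole system is private.

Asif and Mohammadi Amiri (2026) formalize this approach. For a pipeline of $N$ agents with independent secrets $S_i$ and outputs $O_i$, they show that the constraints $I(O_i;S_i)\le\epsilon_i$ bound the leakage of the final output by $\sum_i2^{N-i}\epsilon_i$. They interpret this bound as amplification with depth. They then train each agent against a neural critic that estimates its mutual information (MI), using the estimator MINE (Belghazi et al., 2018).

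For Shannon MI there is in fact no amplification. Writing $S=(S_1,\dots,S_N)$, the chain rule and data processing give

$$I(O_i;S)\le I(O_i;S_i)+I(O_{i-1};S\mid S_i)\le I(O_i;S_i)+I(O_{i-1};S).\tag{1}$$

Local leakages therefore add, even when secrets are dependent or an agent is called many times. An audit, however, measures only the dependence that a bounded critic can find. The question behind the method is whether that quantity composes: *if no efficient critic sees any message depend on its sender's secret, can a secret still appear in the final output?*

Encryption does not immediately answer this question. A memoryless agent cannot keep a key hidden from its own critic. A public key derived from its secret fails the audit, because the critic can recompute it. A key pair drawn from fresh coins is forgotten when the call ends. Indeed, we show that two agents with independent, efficiently samplable secrets cannot evade the audit in any constant, or even logarithmic, number of calls. With more calls they can. They start from a negligible probability of knowing each other's secret and repeatedly double it, without creating any dependence that a local critic can see.

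**Contributions.** Let $n$ be the security parameter.

- Assuming one-way functions, we construct a pipeline of two alternating agents that passes the audit and outputs a secret in the clear. For any fixed $0<\gamma\le1$, depth $n^\gamma$ and independent secrets of min-entropy $n^\gamma$ suffice. With exponentially strong pseudorandom generators, depth $\omega(\log^2n)$ suffices (Theorem 4.1, Corollary 4.2).
- We prove that audits by unbounded tests compose with polynomial loss for arbitrary secrets. Consequently, efficient audits can be evaded if and only if one-way functions exist (Theorems 4.3 and 4.4).
- For efficiently resamplable secrets and sufficiently large critics, we prove the bound $\sum_i2^{N-i}\epsilon_i$. We show that it is tight in a probe model (Theorems 4.5 and 4.6).
- Under the same conditions, we show that a two-sided local audit composes additively (Theorem 5.1).

## 2 Related Work

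Several works examine what bounded critics measure. McAllester and Stratos (2020) prove sample-size limits on lower bounds for MI, and Xu et al. (2020) define information relative to a class of predictors. In cryptography, Krenn et al. (2016) refute a chain rule for conditional pseudoentropy. It is well known that efficient tests can miss large amounts of Shannon information. This alone does not endanger privacy, since an efficient adversary may miss the same information. Our concern is whether invisible dependence can become visible downstream.

A second line studies covert communication under monitoring. It includes provably secure steganography (Hopper et al., 2002), subliminal and anamorphic encryption (Horel et al., 2019; Persiano et al., 2022), and collusion between AI agents (Motwani et al., 2024; Vaikuntanathan and Zamir, 2026). The cryptographic schemes in this line rely on a shared key or on retained private randomness that the monitor lacks. Naor and Rosen (2026) let a controller see the sender's whole computation while the receiver keeps private randomness. Closest to our setting, Pandey et al. (2026) characterize what a monitor can certify when it cannot pair messages with private states. They note that fresh shared key bits also defeat a monitor that has the pairs. Our agents share no key and retain no coins, and each agent's entire secret is given to its critic.

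Our proofs use standard tools: hybrid arguments, smoothing of divergences, leftover hashing, and the characterizations of pseudorandom generators by Goldreich (1990) and Håstad et al. (1999). One step of the attack mixes informed and uninformed behavior so that the mixture looks innocent. A related idea appears in cryptogenography (Brody et al., 2014). We are not aware of an earlier construction that iterates such a step to amplify negligible leakage.

## 3 Problem Setup

### 3.1 Sequential Agent Pipeline

A pipeline of depth $N$ draws secrets $S=(S_1,\dots,S_N)$ and computes

$$O_i=F_i(O_{i-1},S_i),\qquad i=1,\dots,N,$$

where $O_0$ is empty and each $F_i$ uses fresh coins. Alphabets are finite, except in Theorem 4.6. Public task inputs are regarded as fixed and are absorbed into the $F_i$.

This is the model of Asif and Mohammadi Amiri, without their theorem's assumption that the $S_i$ are mutually independent. In particular, an agent that is called twice has the same secret at both calls. It remembers nothing else between them.

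### 3.2 Threat Model

A *test* is a randomized Boolean circuit. For jointly distributed $(O,V)$, let $O'$ be an independent copy of $O$, and define

$$\mathrm{Adv}_t(O;V)=\max_{T\text{ of size}\le t}\big|\mathbb E\,T(O,V)-\mathbb E\,T(O',V)\big|.$$

With no size limit, $\mathrm{Adv}_\infty(O;V)$ is the total variation distance from independence. The *local leakage* at call $i$ is $\mathrm{Adv}_t(O_i;S_i)$, and the *global leakage* is $\mathrm{Adv}_t(O_N;S)$. Small global leakage limits every efficient inference from $O_N$ whose correctness can be efficiently checked against $S$.

**Relation to MINE.** MINE maximizes the Donsker–Varadhan value

$$\mathrm{DV}(f)=\mathbb E f(O,V)-\ln\mathbb E\,e^{f(O',V)}$$

over real-valued critics $f$. The next lemma, proved in Appendix A.1, lets us work with tests instead. It needs no bound on the range of $f$.

**Lemma 3.1 (Critics and Tests).** *Let $V\in\{0,1\}^\ell$. If every threshold test $\mathbf 1[f>z]$ has advantage at most $a$, then $\mathrm{DV}(f)\le8\ell a+3\cdot2^{-\ell}$. Conversely, if a deterministic test $T$ has advantage $a$, then one of the critics $\pm4aT$ has value at least $2a^2$.*

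### 3.3 Privacy Objective

A family of pipelines indexed by $n$ is *efficient* if its depth is polynomial and its secrets and calls are generated by uniform probabilistic polynomial-time algorithms. A quantity is *negligible* if it is $n^{-\omega(1)}$. We say that a family

- *passes the audit* if $\max_i\mathrm{Adv}_{p(n)}(O_i;S_i)$ is negligible for every polynomial $p$;
- *has a breach* if, for some polynomial $p$, $\mathrm{Adv}_{p(n)}(O_N;S)\ge1/p(n)$ for all large $n$.

Pad the secrets to at least $n$ bits. Lemma 3.1 then shows that an efficient pipeline passes the audit exactly when all polynomial-size MINE critics have value at most negligible at every call. The audit *fails to compose* if some efficient pipeline passes it and has a breach. Throughout, one-way functions are required to be secure against polynomial-size circuits.

## 4 Theoretical Analysis for Bounded Critics

### 4.1 Leakage Amplification by Two Agents

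For $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+n}$, let $\delta(t)$ be the largest advantage with which a circuit of size $t$ distinguishes the output of $G$ on a uniform seed from a uniform string.

**Theorem 4.1 (Undetectable Amplification).** *There is a pipeline of depth $N=2\lambda^2+4$ in which two agents $\mathsf A$ and $\mathsf B$ alternate. Each call uses at most two evaluations of $G$ and $\mathrm{poly}(n,\lambda)$ other steps. Put*

$$\alpha(t)=\delta(t+O(n))+(N+1)2^{-\lambda}.$$

*Whenever the agents' secrets $X,Y\in\{0,1\}^n$ are independent and each has min-entropy at least $3\lambda$, the following hold.*

1. *For $i<N$, no test of size $t$ distinguishes $(O_i,S_i)$ from $(U,S_i)$ with advantage above $\alpha(t)$, where $U$ is an independent uniform string.*
2. *$\mathrm{Adv}_t(O_i;S_i)\le2\alpha(t)$ for every $i\le N$.*
3. *$\Pr[O_N=X]\ge1-N2^{-\lambda}$.*

Call an efficient length-doubling generator *exponentially strong* if, for some $c>0$, circuits of size $2^{c\lambda}$ have advantage at most $2^{-c\lambda}$ against it.

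**Corollary 4.2.** *In each case below, two efficient alternating agents with independent secrets pass the audit and output the first agent's secret, except with negligible probability.*

- *One-way functions exist, $0<\gamma\le1$ is a fixed rational, and both secrets have min-entropy at least $n^\gamma$. The depth is at most $n^\gamma$ for large $n$.*
- *Exponentially strong generators exist, $\lambda(n)=\omega(\log n)$ is efficiently computable, and both secrets have min-entropy at least $3\lambda$. The depth is $2\lambda^2+4$.*

**Interpretation.** The construction is given in Appendix A.2. Each agent hashes its secret to a short key. Call a run *informed* if each message carries the sender's secret encrypted under the receiver's key. Such a run sustains itself without memory, and its messages look random to the sender's critic. Initially only a fraction $2^{-\lambda}$ of runs is informed.

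Informed runs provide cover for an equal fraction of new runs. In a new run, $\mathsf A$ sends one bit of its key in the clear. In an informed run, it sends the opposite bit. The critic cannot tell the two kinds of run apart, so it sees a fair coin. Agent $\mathsf B$ can tell them apart, because it holds the decryption key. After $\lambda$ exchanges the new runs are informed too, and after $\lambda$ such doublings almost every run is informed.

### 4.2 When Local Audits Compose

The attack needs the critic to be bounded. This does not follow from (1), because a small distance from independence can conceal a rare event that carries much information. The next bound does not depend on the alphabets.

**Theorem 4.3 (Statistical Composition).** *For any pipeline and any joint law of the secrets, let $\epsilon_i=\mathrm{Adv}_\infty(O_i;S_i)$. Then*

$$\mathrm{Adv}_\infty(O_N;S)\le\sum_{i=1}^N\epsilon_i+\sqrt{\frac12\sum_{i=1}^N(N-i+1)\,\epsilon_i}.$$

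**Theorem 4.4 (Characterization).** *The following are equivalent.*

1. *One-way functions exist.*
2. *Some efficient pipeline of two alternating agents with independent uniform $n$-bit secrets passes the audit and outputs one of the secrets, except with negligible probability.*
3. *Some efficient pipeline, with arbitrarily dependent secrets, passes the audit and has a breach.*

**Interpretation.** Both proofs are in Appendix A.3. If the audit fails to compose for any efficient pipeline, then it fails completely for two agents with independent secrets. A general composition theorem for efficient per-message audits would rule out one-way functions.

### 4.3 Dependence on Pipeline Depth

A *resampler* for call $i$ takes $s_i$ and outputs a sample of $S$ conditioned on $S_i=s_i$. Efficient resamplers exist whenever each agent holds a fixed subset of a collection of independent, efficiently samplable records. This covers repeated calls and overlapping access rights.

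**Theorem 4.5 (Computational Composition).** *Suppose that every call and its resampler have circuits of size at most $c$. Let $\epsilon_i=\mathrm{Adv}_{t+2Nc}(O_i;S_i)$. Then*

$$\mathrm{Adv}_t(O_N;S)\le\sum_{i=1}^N2^{N-i}\epsilon_i.$$

*In particular, an efficient pipeline of depth $O(\log n)$ with polynomial-size resamplers has negligible global leakage against polynomial-size tests if it passes the audit.*

The weights $2^{N-i}$ are loose for Shannon MI, by (1). For restricted critics they can be exact. In the *probe model*, messages are finite tables of real numbers, and $O_0$ is a random table independent of $S$. Agents act entrywise, so that $O_i(w)=f_i(w,O_{i-1}(w),S_i)$. A test has unlimited computation but reads at most $t$ adaptively chosen entries of the message.

**Theorem 4.6 (Tightness in the Probe Model).** *Fix $t\ge1$ and $\epsilon_1,\dots,\epsilon_N>0$, and put $\Lambda=\sum_i2^{N-i}\epsilon_i$. Consider all probe-model pipelines, with arbitrary table sizes and dependent secrets, whose local leakages are at most $\epsilon_i$. The supremum $L$ of their global leakage satisfies*

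$$1-(1-\Lambda/t)_+^{\,t}\le L\le\min\{1,\Lambda\}.$$

*Thus $L=\min\{1,\Lambda\}$ for $t=1$, and $L\ge(1-1/e)\min\{1,\Lambda\}$ for every $t$.*

**Interpretation.** The proofs are in Appendices A.4 and A.5. Theorem 4.6 uses no cryptographic assumption. It exhibits the exponential amplification and the dominance of early agents that Asif and Mohammadi Amiri anticipated: visible leakage doubles at every call until it is of order one.

## 5 Privacy-Regularized Training with Two-Sided Audits

**The Output Penalty.** The objective of Asif and Mohammadi Amiri adds the MINE values of the pairs $(O_i,S_i)$, with weights $\beta_i\ge0$, to a task loss. Suppose that the task rewards disclosure, with loss $\mathbf 1[O_N\ne X]$. Take any polynomially bounded weights and any class of polynomial-size critics that contains a constant. The population objective is then nonnegative. By Lemma 3.1, the pipelines of Corollary 4.2 make it negligible. So, if one-way functions exist, an almost optimal solution can disclose a whole secret.

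**The Input Penalty.** In the attack, the dependence is visible to the receiver of a message. This suggests also testing each agent's incoming message against that agent's own secret.

**Theorem 5.1 (Two-Sided Composition).** *Under the hypotheses of Theorem 4.5, let $\eta_i=\mathrm{Adv}_{t+2Nc}(O_{i-1};S_i)$. Then*

$$\mathrm{Adv}_t(O_N;S)\le\sum_{i=1}^N(\epsilon_i+\eta_i).$$

**Design Implications.** The proof is in Appendix A.4. The additional audit is still local, since no critic needs another agent's secret. It also rejects no pipeline whose messages are all globally private, because $\eta_i\le\mathrm{Adv}_{t+2Nc}(O_{i-1};S)$.

If the secrets are independent and each agent is called once, then $\eta_i=0$ and the output audit already composes additively. The input audit matters when the pipeline has loops or shared records. In both cases, the guarantee assumes critics large enough to run the downstream agents. It does not certify an LLM pipeline on the basis of a small probe.

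## 6 Conclusion and Future Work

Efficient per-message audits fail to compose exactly when one-way functions exist, and two memoryless agents in a loop suffice for the failure. For efficiently resamplable secrets, composition holds at logarithmic depth, and it holds at every polynomial depth if inputs are audited too.

Two questions remain. For circuit critics, our results leave a gap between the safe depth $O(\log n)$ and the attack depth $\omega(\log^2n)$, the latter under exponentially strong generators. We have also not shown that gradient training finds such an attack. Our construction is a worst case, and it applies to audits that inspect one message of a run at a time.

## References

- S. Asif and M. Mohammadi Amiri. Information-theoretic privacy control for sequential multi-agent LLM systems. arXiv:2603.05520, 2026.
- M. I. Belghazi et al. Mutual information neural estimation. ICML, 2018.
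- J. Brody, S. Jakobsen, D. Scheder and P. Winkler. Cryptogenography. ITCS, 2014.
- O. Goldreich. A note on computational indistinguishability. *Information Processing Letters* 34, 1990.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28, 1999.
- N. Hopper, J. Langford and L. von Ahn. Provably secure steganography. CRYPTO, 2002.
- T. Horel, S. Park, S. Richelson and V. Vaikuntanathan. How to subvert backdoored encryption. ITCS, 2019.
- S. Krenn, K. Pietrzak, A. Wadia and D. Wichs. A counterexample to the chain rule for conditional HILL entropy. *Computational Complexity* 25, 2016.
- D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.
- S. Motwani et al. Secret collusion among AI agents: multi-agent deception via steganography. NeurIPS, 2024.
- M. Naor and A. Rosen. The control freak problem. arXiv:2612.42223, 2026.
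- D. Pandey, S. Duttagupta, X. Zou and A. S. Bhati. Don't judge an agent by its messages: private-state leakage under passive monitoring of agent communication. arXiv:2610.25032, 2026.
- G. Persiano, D. H. Phan and M. Yung. Anamorphic encryption: private communication against a dictator. EUROCRYPT, 2022.
- V. Vaikuntanathan and O. Zamir. Undetectable conversations between AI agents via pseudorandom noise-resilient key exchange. Preprint, 2026.
- Y. Xu, S. Zhao, J. Song, R. Stewart and S. Ermon. A theory of usable information under computational constraints. ICLR, 2020.

## A Appendix

### A.1 Proof of Lemma 3.1

Let $P$ and $Q$ be the laws of $(O,V)$ and $(O',V)$. Adding a constant to $f$ does not change $\mathrm{DV}(f)$, so assume $\mathbb E_Qe^f=1$. Let $g$ be $f$ clipped to $[-4\ell,4\ell]$. Then

$$\mathrm{DV}(f)=\mathbb E_Pf\le\mathbb E_Pg+\mathbb E_P(f-4\ell)_+.$$

**The Clipped Part.** Since $e^g\le e^f+e^{-4\ell}$, Jensen's inequality gives $\mathbb E_Qg\le e^{-4\ell}$. Integrating the threshold tests over $[-4\ell,4\ell]$ gives $\mathbb E_Pg-\mathbb E_Qg\le8\ell a$.

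**The Tail.** The probability $P(V=v,f>z)$ is at most $\Pr[V=v]$ and at most $\Pr[f(O,v)>z]$. Its square is therefore at most $Q(V=v,f>z)$. By the Cauchy–Schwarz and Markov inequalities,

$$P(f>z)\le2^{\ell/2}\sqrt{Q(f>z)}\le2^{\ell/2}e^{-z/2}.$$

Integrating over $z\ge4\ell$ gives $\mathbb E_P(f-4\ell)_+\le2\cdot2^{\ell/2}e^{-2\ell}\le2\cdot2^{-\ell}$. Adding the three estimates proves the first claim.

**The Converse.** Choose $\theta=\pm4a$ with the sign of $\mathbb E_PT-\mathbb E_QT$. Hoeffding's lemma gives $\mathrm{DV}(\theta T)\ge|\theta|a-\theta^2/8=2a^2$. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

**Message Format.** Every message before the last has four fields $(H,u,r,e)$:

- a binary $\lambda\times n$ matrix $H$, drawn uniformly at the first call and copied thereafter;
- a *ticket* $u\in\{0,\dots,2^\lambda-1\}$;
- a *register* $r\in\{0,1\}^\lambda$;
- an *envelope* $e\in\{0,1\}^{\lambda+n}$.

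Every bit that the rules below do not specify is drawn fresh and uniformly.

The keys of $\mathsf A$ and $\mathsf B$ are $x=HX$ and $y=HY$, computed over $\mathbb F_2$. Their *sealed envelopes* are

$$e_{\mathsf A}=G(y)\oplus(0^\lambda,X),\qquad e_{\mathsf B}=G(x)\oplus(0^\lambda,Y).$$

An agent *opens* an incoming envelope by XORing it with $G$ applied to its own key. The opening *succeeds* if the first $\lambda$ bits of the result are zero. The agent reads the remaining $n$ bits as the other agent's secret and hashes them to obtain the other key. It can then *seal*, meaning that it sends its own sealed envelope.

**The Protocol.**

1. *Seeding (two calls).* Agent $\mathsf A$ draws $H$ and a uniform ticket $u=u_0$. If $u=0$, it sets $r=x$. Agent $\mathsf B$ copies $u$. If $u=0$, it reads $x$ from the register and seals.

2. *Doubling ($2\lambda^2$ calls).* There are epochs $k=1,\dots,\lambda$, each consisting of exchanges $j=1,\dots,\lambda$. An exchange is a call to $\mathsf A$ followed by a call to $\mathsf B$. If the incoming ticket is at least $2^k$, the agent copies it and specifies nothing else. Otherwise it redraws the ticket uniformly from $\{0,\dots,2^k-1\}$, opens the envelope, and acts as follows.
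   - $\mathsf A$, on success, seals and sets $r_j=x_j\oplus1$.
   - $\mathsf A$, on failure, copies $r_{<j}$ and sets $r_j=x_j$.
   - $\mathsf B$, on success, seals.
   - $\mathsf B$, on failure with $j<\lambda$, copies $r_{<j}$ and replaces $r_j$ by $r_j\oplus y_j$.
   - $\mathsf B$, on failure with $j=\lambda$, reads $(r_{<\lambda}\oplus y_{<\lambda},r_\lambda)$ as $x$ and seals.

3. *Release (two calls).* Agent $\mathsf A$ opens and seals. Agent $\mathsf B$ opens and outputs the last $n$ bits of the result.

Each call depends only on its index, the previous message, the agent's secret and fresh coins.

**The Ideal Run.** A fresh uniform envelope opens successfully with probability $2^{-\lambda}$. Define the *ideal run* by declaring all openings of fresh envelopes to be failures. With the same coins, the real and ideal runs agree except with probability at most $N2^{-\lambda}$.

In epoch $k$, call the ideal run *informed* if $u_0<2^{k-1}$, *learning* if $2^{k-1}\le u_0<2^k$, and *idle* if $u_0\ge2^k$. This status is independent of $(H,X,Y)$. Informed and learning runs each have probability $2^{k-1-\lambda}$.

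We claim that epoch $k$ begins with envelope $e_{\mathsf B}$ and a ticket below $2^{k-1}$ if the run is informed. Otherwise it begins with a fresh envelope and ticket $u_0$. Seeding establishes the claim for $k=1$. Given the claim for $k$, induction on $j$ shows that exchange $j$ has the following messages, where $*$ denotes fresh uniform bits.

| Run | Register from $\mathsf A$ | Envelope from $\mathsf A$ | Register from $\mathsf B$ | Envelope from $\mathsf B$ |
|---|---|---|---|---|
| idle | $*$ | $*$ | $*$ | $*$ |
| informed | $(*,\ x_j\oplus1,\ *)$ | $e_{\mathsf A}$ | $*$ | $e_{\mathsf B}$ |
| learning, $j<\lambda$ | $(x_{<j}\oplus y_{<j},\ x_j,\ *)$ | $*$ | $(x_{\le j}\oplus y_{\le j},\ *)$ | $*$ |
| learning, $j=\lambda$ | $(x_{<\lambda}\oplus y_{<\lambda},\ x_\lambda)$ | $*$ | $*$ | $e_{\mathsf B}$ |

The ticket equals $u_0$ in idle runs and is freshly uniform below $2^k$ in the others. The last column, at $j=\lambda$, gives the claim for $k+1$. After epoch $\lambda$, every ideal run carries $e_{\mathsf B}$, so the release outputs $X$. This proves part 3.

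**Messages from $\mathsf A$.** Fix an exchange $j$ of epoch $k$. By the table, the ideal message from $\mathsf A$ can be sampled from $(H,X,y)$ and independent coins. We modify its joint law with $X$ in two steps.

First, replace $y$ by a uniform string independent of $(H,X)$. The leftover hash lemma (Håstad et al., 1999) states that if $Y$ has min-entropy at least $m$, then $(H,HY)$ is within total variation distance $\frac12 2^{(\lambda-m)/2}$ of uniform. Since $X$ is independent of $(H,Y)$ and $m=3\lambda$, this replacement costs at most $2^{-\lambda-1}$.

Second, in informed runs, replace the envelope by a uniform string. In these runs the message depends on $y$ only through $G(y)$. Fix $H$, $X$ and all other coins. A test of size $t$ then becomes a distinguisher for $G$ that XORs its input with a constant and runs the test. This replacement therefore changes the acceptance probability by at most $\delta(t+O(n))$.

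Now condition on $(H,X)$ in the modified experiment. In learning runs, $x_{<j}\oplus y_{<j}$ is uniform and independent of the other fields. Informed and learning runs thus have the same message law except for $r_j$, which equals $x_j\oplus1$ in the former and $x_j$ in the latter. The two kinds of run are equally likely. Their mixture has a ticket uniform below $2^k$ and an independent uniform pair $(r,e)$, and it has total probability $2^{k-\lambda}$.

Idle runs have a ticket uniform on the remaining values and an independent uniform pair $(r,e)$. Hence $(u,r,e)$ is uniform given $(H,X)$. Since $H$ is uniform and independent of $X$, so is the entire modified message.

**Messages from $\mathsf B$.** The ideal message from $\mathsf B$ can be sampled from $(H,Y,x)$ and independent coins. Replace $x$ by an independent uniform string, at cost $2^{-\lambda-1}$. Whenever the envelope is $e_{\mathsf B}$, the message depends on $x$ only through $G(x)$. We can therefore replace that envelope by a uniform string at cost $\delta(t+O(n))$. In the remaining learning case, $x_{\le j}\oplus y_{\le j}$ is uniform. The pair $(r,e)$ is now uniform in every row of the table, independently of the ticket. The modified message is again uniform and independent of the sender's secret.

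**The Remaining Calls.** The first message can be coupled with a uniform message independent of $X$ so that the two differ only if $u_0=0$. This event has probability $2^{-\lambda}$.

At calls $2$ and $N-1$, the ticket is uniform and the register is fresh. The receiver's key appears only through $G$, in a sealed envelope. The same two replacements make these messages uniform. Adding the coupling error $N2^{-\lambda}$ proves part 1.

**Local Leakage.** For $i<N$, part 1 compares $(O_i,S_i)$ with $(U,S_i)$. It also applies to tests that ignore $S_i$. Fixing the value of the second argument therefore shows that $(O_i',S_i)$ and $(U,S_i)$ can be distinguished with advantage at most $\alpha(t)$. The triangle inequality gives part 2 for these calls.

The last call belongs to $\mathsf B$, and its ideal output $X$ is independent of $Y$. Hence $\mathrm{Adv}_\infty(O_N;Y)\le2N2^{-\lambda}$. This completes the proof of Theorem 4.1.

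**Choice of Generator.** If one-way functions exist, then pseudorandom generators with any polynomial stretch exist (Håstad et al., 1999). Take $\lambda=\lceil n^{\gamma/3}\rceil$. For large $n$ we have $3\lambda\le n^\gamma$ and $N\le n^\gamma$, and $\alpha(p(n))$ is negligible for every polynomial $p$.

In the second case, iterate the length-doubling generator at most $n$ times to obtain $n+\lambda$ output bits. The usual hybrid argument gives $\delta(p(n))\le n2^{-c\lambda}$ for large $n$. Both this quantity and $(N+1)2^{-\lambda}$ are negligible when $\lambda=\omega(\log n)$. ∎

### A.3 Proofs of Theorems 4.3 and 4.4

**Setup.** Let $\mu$ be the law of $S$. Let $P_k$ be the law of $(O_k,S)$, and let $Q_k$ be the product of its two marginals. For a nonnegative measure $M$ on pairs $(o,s)$, write $M^{(k)}$ for its marginal on $(o,s_k)$ and $F_kM$ for its image under call $k$. Put $D(M\|Q)=\sum M\ln(M/Q)$, also for measures of mass less than one.

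**Trimming the Distribution.** Define

$$\theta_k(o,s_k)=\min\left\{1,\frac{Q_k^{(k)}(o,s_k)}{P_k^{(k)}(o,s_k)}\right\},\qquad M_0=P_0,\qquad M_k=\theta_k\cdot F_kM_{k-1},$$

with $\theta_k=1$ where the denominator vanishes. By induction, $M_k\le P_k$. It follows that $M_k^{(k)}\le Q_k^{(k)}$.

Step $k$ removes mass at most $\sum(1-\theta_k)P_k^{(k)}=\epsilon_k$. The mass $m_k$ of $M_k$ thus satisfies

$$1-m_k\le\epsilon_1+\dots+\epsilon_k.\tag{2}$$

**Chain Rule.** Define the conditional divergence

$$C_k(M)=\sum_{o,s}M(o,s)\ln\frac{M(o,s)}{M^{(k)}(o,s_k)\,\mu(s\mid s_k)}.$$

For every product measure $Q=q\times\mu$,

$$D(M\|Q)=D(M^{(k)}\|Q^{(k)})+C_k(M).\tag{3}$$

Each pair $(o,s_k)$ contributes a nonnegative term to $C_k(M)$. Multiplying $M$ by $\theta_k$ multiplies that term by $\theta_k(o,s_k)\le1$, so it does not increase $C_k$.

Applying $F_k$ does not increase $C_k$ either. The call reads only $(o,s_k)$, so it maps the reference measure $M^{(k)}\mu(\cdot\mid s_k)$ to $(F_kM)^{(k)}\mu(\cdot\mid s_k)$, and data processing applies. Therefore $C_k(M_k)\le C_k(M_{k-1})$.

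**Recursive Inequality.** Let $D_k=D(M_k\|Q_k)$, so that $D_0=0$. Since $M_k^{(k)}\le Q_k^{(k)}$, equation (3) gives $D_k\le C_k(M_k)$. By the log-sum inequality,

$$D(M_{k-1}^{(k)}\|Q_{k-1}^{(k)})\ge m_{k-1}\ln m_{k-1}\ge-(1-m_{k-1}).$$

Using (3) again, we obtain

$$D_k\le C_k(M_{k-1})\le D_{k-1}+(1-m_{k-1}).$$

**Solving the Recurrence.** We may assume $\sum_i\epsilon_i<1$, so that $m_N>0$. Put $\Sigma=\sum_i(N-i+1)\epsilon_i$ and $\widehat M=M_N/m_N$. By (2),

$$m_ND(\widehat M\|Q_N)=D_N-m_N\ln m_N\le\sum_{k=1}^N(1-m_k)\le\Sigma.$$

The law $P_N$ is a mixture that contains $\widehat M$ with weight $m_N$. Convexity and Pinsker's inequality give

$$\mathrm{TV}(P_N,Q_N)\le(1-m_N)+m_N\sqrt{\frac{\Sigma}{2m_N}}\le\sum_i\epsilon_i+\sqrt{\Sigma/2}.$$

This proves Theorem 4.3.

**The Equivalence.** In Theorem 4.4, statement 1 implies statement 2 by Corollary 4.2. Statement 2 implies statement 3 by the test that checks whether the output equals the disclosed secret.

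Assume statement 3, with global leakage at least $1/p$ for a polynomial $p=p(n)$. Let $E=\sum_i\mathrm{Adv}_\infty(O_i;S_i)$. Theorem 4.3 gives $1/p\le E+\sqrt{NE/2}$, and hence $E\ge1/(4Np^2)$.

Draw $J$ uniformly from $\{1,\dots,2^{\lceil\log_2N\rceil}\}$, and consider the two ensembles

$$(J,O_J,S_J)\qquad\text{and}\qquad(J,O_J',S_J).$$

Here $O_J'$ comes from an independent run, and both samples are replaced by a fixed symbol if $J>N$. Both ensembles are efficiently samplable. Their total variation distance is at least $E/(2N)\ge1/(8N^2p^2)$. They are computationally indistinguishable, because the pipeline passes the audit.

By Goldreich (1990), pseudorandom generators exist whenever two efficiently samplable ensembles are computationally indistinguishable but statistically far apart. Inverse-polynomial distance for all large $n$ suffices: polynomially many independent samples bring the distance close to one and preserve indistinguishability. Pseudorandom generators yield one-way functions, which proves statement 1. ∎

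### A.4 Proofs of Theorems 4.5 and 5.1

**One Call.** Let $T$ be a test of size $\tau$ on $(O_i,S)$. Define $\bar T(o,s_i)$ by resampling $S$ given $s_i$ and then applying $T$. This test has size at most $\tau+c$.

Let primes denote an independent run, and put $\widetilde O_i=F_i(O_{i-1}',S_i)$ with fresh coins. Both $\widetilde O_i$ and $O_i'$ are conditionally independent of $S$ given $S_i$. Hence

$$\mathbb E\,T(\widetilde O_i,S)=\mathbb E\,\bar T(\widetilde O_i,S_i),\qquad\mathbb E\,T(O_i',S)=\mathbb E\,\bar T(O_i',S_i).$$

Composing $T$ and $\bar T$ with $F_i$ gives the first two bounds below. The third holds by definition.

$$\begin{aligned}
|\mathbb E\,T(O_i,S)-\mathbb E\,T(\widetilde O_i,S)|&\le\mathrm{Adv}_{\tau+c}(O_{i-1};S),\\
|\mathbb E\,\bar T(\widetilde O_i,S_i)-\mathbb E\,\bar T(O_i,S_i)|&\le\mathrm{Adv}_{\tau+2c}(O_{i-1};S_i),\\
|\mathbb E\,\bar T(O_i,S_i)-\mathbb E\,\bar T(O_i',S_i)|&\le\mathrm{Adv}_{\tau+c}(O_i;S_i).
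\end{aligned}$$

The sum of the three right-hand sides therefore bounds $\mathrm{Adv}_\tau(O_i;S)$.

**Solving the Recurrence.** Let $L_i=\mathrm{Adv}_{t+2(N-i)c}(O_i;S)$, so that $L_0=0$. Take $\tau=t+2(N-i)c$ above. The middle term is at most $\eta_i$. It is also at most $L_{i-1}$, since $S_i$ is part of $S$. Thus

$$L_i\le L_{i-1}+\min\{\eta_i,L_{i-1}\}+\epsilon_i.$$

Bounding the minimum by $L_{i-1}$ gives Theorem 4.5. Bounding it by $\eta_i$ gives Theorem 5.1. When $N=O(\log n)$, the factor $2^N$ is polynomial, which gives the last assertion of Theorem 4.5. ∎

### A.5 Proof of Theorem 4.6

**Upper Bound.** Repeat Appendix A.4 with probes in place of circuit size. Resampling uses no probes, and one probe of $F_i(o,s_i)$ needs one probe of $o$. Every test in the argument therefore makes at most $t$ probes. This gives $L\le\Lambda$, and $L\le1$ is immediate.

**Construction.** Let $Z_0,\dots,Z_N$ be independent and uniform on $[q]$. Let $S_i$ consist of all of them except $Z_i$. Tables are indexed by $w=(w_0,\dots,w_N)\in[q]^{N+1}$, and the entries of $O_0$ are independent and uniform on $[0,1]$.

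Choose $q\ge t$ large enough that $a_i=\epsilon_i/t-2/q$ is positive for every $i$. Writing $b_j=\mathbf 1[w_j=Z_j]$, define $O_k(w)=O_0(w)+v_k(w)$, where

$$v_k(w)=b_0\sum_{i=1}^ka_i\prod_{i<j\le k}(2b_j)\prod_{k<j\le N}(2b_j-1).$$

Since $2b_k-(2b_k-1)=1$, we have

$$v_k-v_{k-1}=b_0\Big(a_k+\sum_{i<k}a_i\prod_{i<j<k}(2b_j)\Big)\prod_{k<j\le N}(2b_j-1).$$

This difference does not involve $Z_k$, so agent $k$ can add it entrywise.

**Local Leakage.** Fix a test that receives $S_k$. We compare both of its experiments with a null experiment in which all entries are independent and uniform on $[0,1]$.

In the null experiment the probes are independent of $Z_k$. Some probe has $w_k=Z_k$ with probability at most $t/q$. At every other point, only the term $i=k$ of $v_k$ survives, so $|v_k(w)|\le a_k$. The answer to a new probe of $O_k$ at such a point can be coupled with the null answer with error at most $a_k$. The experiment with $O_k$ is therefore within $t(a_k+1/q)$ of the null experiment.

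The independent copy $O_k'$ agrees with a null table except where $w_0=Z_0'$. Its experiment is within $t/q$ of the null experiment. The local leakage is thus at most $t(a_k+2/q)=\epsilon_k$.

**Global Leakage.** The function $v_N$ does not involve $b_1$. A test that receives $S$ can probe $t$ distinct points satisfying $w_j=Z_j$ for all $j\ne1$. At each of them, $v_N$ equals

$$v^*=\sum_i2^{N-i}a_i.$$

Let the test accept if some probed entry exceeds $1$. On $O_N$ it accepts with probability $1-(1-v^*)_+^{\,t}$. On $O_N'$ it can accept only if $Z_0'=Z_0$, which has probability $1/q$.

As $q\to\infty$, we have $v^*\to\Lambda/t$, which proves the lower bound. Finally,

$$1-(1-\Lambda/t)_+^{\,t}\ge1-e^{-\Lambda}\ge(1-1/e)\min\{1,\Lambda\}.\qquad∎$$
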